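\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,foot=1cm,bottom=4cm]{geometry}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\BSR}{\operatorname{BSR}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{Splitting Off One Square: A Short Proof that a \(4\times 3\) Biquadratic Form Has SOS Rank \(8\)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Cui and Qi proved that a certain \(4\times 3\) biquadratic form \(Q\), a sum of seven monomial squares and one binomial square, has sum-of-squares (SOS) rank exactly \(8\). It follows that the maximum SOS rank in this format satisfies \(\BSR(4,3)\ge 8\).

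We give a short, self-contained proof of their theorem. Two restrictions of \(Q\) show that the binomial square splits off orthogonally from every SOS decomposition. What remains is the form of a \(C_4\)-free graph with seven edges, which needs seven more squares. No inspection of the \(28\) pairs of coefficient vectors is required.
\end{abstract}

\section{Introduction}

Let \(m,n\ge 2\), \(\vx=(x_1,\dots,x_m)\) and \(\vy=(y_1,\dots,y_n)\). An \(m\times n\) \emph{biquadratic form} is a real polynomial \(P(\vx,\vy)\) that is homogeneous of degree two in each of \(\vx\) and \(\vy\). If \(P\) is a sum of squares (SOS) of real bilinear forms, its \emph{SOS rank} \(\sos(P)\) is the least number of squares in such a sum. We write \(\BSR(m,n)\) for the largest SOS rank in the format \(m\times n\). The following results form the background to this note.

\begin{itemize}
\item \(\BSR(m,2)=m+1\) \cite{BPSV19} and \(\BSR(3,3)=6\) \cite{BSSV22}.
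\item \(\BSR(m,n)\) is at least the Zarankiewicz number \(z(m,n)\) \cite{CQX26}.
\item \(\BSR(4,3)\ge 8>7=z(4,3)\) \cite{XCQ26}.
\item \(\BSR(m,3)=2m\) for \(m\ge 4\) \cite[Theorem~1.1]{BDZ26}.
\end{itemize}

The third item comes from the main theorem of Xu, Cui and Qi \cite[Theorem~4.1]{XCQ26}, which says that the \textbf{eight-square form}
\begin{equation}\label{eq:Q}
Q=P_{4,3,7}+(x_1y_3+x_4y_2)^2
\end{equation}
has SOS rank \(8\), where
\[
P_{4,3,7}=x_1^2(y_1^2+y_2^2)+x_2^2(y_2^2+y_3^2)+x_3^2(y_1^2+y_3^2)+x_4^2y_1^2 .
\]
Their proof attaches eight unit vectors to an arbitrary decomposition of \(Q\) and works through the \(28\) orthogonality relations among them.

Later papers recover this theorem from general criteria. Qi, Cui and Xu \cite[Theorems~2.3 and~3.1]{QCX26} prove a criterion on generalized \(C_4\)-cycles by a case analysis of pairs of cells, and then test its three conditions on \(Q\). L\"ofberg and Qi \cite[Theorem~4.3 and Proposition~4.13]{LQ26} propagate orthogonality by recursive rules along a family of \(m\times3\) forms, whose member for \(m=4\) is \(Q\) with its variables renamed. Blekherman, Dunbar and Zhou \cite{BDZ26} obtain the inequality \(\BSR(4,3)\ge8\) from quadratic persistence. That argument does not concern the particular form \(Q\).

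We prove \(\sos(Q)=8\) from a single elementary lemma on \textbf{simple forms}, the sums of distinct terms \(x_i^2y_j^2\). The point is that \(Q\) becomes a simple form with a \(C_4\)-free graph in three ways: by keeping only \(x_1\) among the \(x\)-variables, by setting \(x_1=0\), and by removing the binomial square. The first two show that this square can be removed from any decomposition. The third counts the squares that are left.

Several ingredients are borrowed. The coefficient vectors are those of the Gram matrix method \cite{CLR95}. The lemma and its proof are due to Cui, Qi and Xu \cite[proof of Theorem~5.1]{CQX26}. The observation that the two monomials of the binomial share one coefficient vector is from \cite{XCQ26}. Splitting off a row \cite[Section~3]{XCQ26} and projecting coefficient vectors (see \cite[Section~5.3]{MQY26} and its references) have both been used for upper bounds. Our contribution is to combine these steps into a lower bound argument that replaces the analysis of pairs.

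Section~2 proves the lemma, Section~3 proves the theorem, and Section~4 concludes. The proofs rely on no outside result.

\section{Simple Biquadratic Forms}

A decomposition \(P=\ell_1^2+\dots+\ell_r^2\) into squares of bilinear forms is the same as an identity
\[
P=\Bigl\|\sum_{i,j}x_iy_j\,\vv_{ij}\Bigr\|^2,\qquad \vv_{ij}\in\mathbb{R}^r,
\]
where \(\vv_{ij}\) lists the coefficients of \(x_iy_j\) in \(\ell_1,\dots,\ell_r\).

We call \((i,j)\) the \emph{cell} in row \(i\) and column \(j\). A set \(E\) of cells is the edge set of a bipartite graph, and it defines the \textbf{simple form}
\[
P_E=\sum_{(i,j)\in E}x_i^2y_j^2 .
\]
The set \(E\) is \textbf{\(C_4\)-free} if it never contains all of \((i,j),(i,l),(k,j),(k,l)\) with \(i\ne k\) and \(j\ne l\). In other words, no two of its rows share two columns.

\begin{Lem}[\(C_4\)-free forms \cite{CQX26}]\label{lem:simple}
Let \(E\) be \(C_4\)-free, and suppose that \(P_E=\|\sum_{i,j}x_iy_j\,\vv_{ij}\|^2\). Then \(\vv_{ij}=\mathbf{0}\) for \((i,j)\notin E\), and the vectors \(\vv_{ij}\) with \((i,j)\in E\) are orthonormal.
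\end{Lem}

\begin{proof}
The coefficient of \(x_i^2y_j^2\) shows that \(\|\vv_{ij}\|^2\) is \(1\) on \(E\) and \(0\) elsewhere. For distinct cells \((i,j),(k,l)\in E\), the monomial \(x_ix_ky_jy_l\) does not occur in \(P_E\). If \(i=k\) or \(j=l\), this says that \(\vv_{ij}\cdot\vv_{kl}=0\). Otherwise it says that \(\vv_{ij}\cdot\vv_{kl}+\vv_{il}\cdot\vv_{kj}=0\), and the second term vanishes because \((i,l)\) or \((k,j)\) lies outside \(E\).
\end{proof}

\section{The SOS Rank of the Eight-Square Form}

Let \(E\) be the set of the seven cells of \(P_{4,3,7}\). Its four rows have the column sets \(\{1,2\}\), \(\{2,3\}\), \(\{1,3\}\) and \(\{1\}\), so \(E\) is \(C_4\)-free.

\begin{Thm}[Xu, Cui and Qi \cite{XCQ26}]\label{thm:main}
The form \(Q\) in \eqref{eq:Q} has \(\sos(Q)=8\). In particular, \(\BSR(4,3)\ge 8\).
\end{Thm}

\begin{proof}
\textbf{Upper bound.} Formula \eqref{eq:Q} displays \(Q\) as a sum of eight squares.

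\medskip
\noindent\textbf{Lower bound.} Let \(Q=\|\sum_{i,j}x_iy_j\,\vv_{ij}\|^2\) with \(\vv_{ij}\in\mathbb{R}^r\). The restrictions
\begin{align*}
Q|_{x_2=x_3=x_4=0}&=x_1^2(y_1^2+y_2^2+y_3^2),\\
Q|_{x_1=0}&=x_2^2(y_2^2+y_3^2)+x_3^2(y_1^2+y_3^2)+x_4^2(y_1^2+y_2^2)
\end{align*}
are the simple forms of a star and a hexagon, which are both \(C_4\)-free. By Lemma~\ref{lem:simple}, the array of coefficient vectors is
\[
\begin{array}{ccc}
\vv_{11}&\vv_{12}&\vv_{13}\\ \hline
\mathbf{0}&\vv_{22}&\vv_{23}\\
\vv_{31}&\mathbf{0}&\vv_{33}\\
\vv_{41}&\vv_{42}&\mathbf{0}
\end{array}
\]
where the three vectors above the line are orthonormal, and so are the six nonzero vectors below it.

Since \(\vv_{43}=\mathbf{0}\), the coefficient of \(x_1x_4y_2y_3\) gives \(\vv_{13}\cdot\vv_{42}=1\). Hence the unit vectors \(\vv_{13}\) and \(\vv_{42}\) are equal; call them \(\vw\). As \(\vw\) belongs to both orthonormal families, it is orthogonal to the other seven vectors, which are the \(\vv_{ij}\) with \((i,j)\in E\). By Pythagoras' theorem,
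\[
Q=\Bigl\|\sum_{(i,j)\in E}x_iy_j\,\vv_{ij}+(x_1y_3+x_4y_2)\,\vw\Bigr\|^2
=\Bigl\|\sum_{(i,j)\in E}x_iy_j\,\vv_{ij}\Bigr\|^2+(x_1y_3+x_4y_2)^2 .
\]
Comparing with \eqref{eq:Q}, we see that the first term on the right is \(P_{4,3,7}=P_E\). By Lemma~\ref{lem:simple}, its seven vectors are orthonormal. Together with \(\vw\), they are eight orthonormal vectors in \(\mathbb{R}^r\). Therefore \(r\ge 8\).
\end{proof}

\begin{remark}
The proof determines every inner product of the vectors \(\vv_{ij}\), for every decomposition of \(Q\). Thus, like the original proof, it also shows that \(Q\) has only one positive semidefinite Gram matrix.
\end{remark}

\begin{remark}
The argument does not depend on the format \(4\times3\). Let \(F\) be a \(C_4\)-free set of cells, and suppose that \((i,j)\), \((k,l)\) and \((k,j)\) lie outside \(F\), with \(i\ne k\) and \(j\ne l\). Suppose also that the rows can be divided into two groups, one containing \(i\) and the other \(k\), such that the part of \(F\cup\{(i,j),(k,l)\}\) in each group is \(C_4\)-free. Restricting to the two groups and proceeding as above gives
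\[
\sos\bigl(P_F+(x_iy_j+x_ky_l)^2\bigr)=|F|+1 .
\]
Such forms also satisfy the more general criterion of \cite[Theorem~2.3]{QCX26}, so the gain is again a shorter proof and not a new rank.
\end{remark}

\section{Conclusion}

The equality \(\sos(Q)=8\), and with it the bound \(\BSR(4,3)\ge8\), follows from the \(C_4\)-free lemma, one further coefficient of \(Q\), and Pythagoras' theorem. The matching upper bound \(\BSR(4,3)\le 8\) is a theorem of \cite{BDZ26} and is not reproved here.

Our argument removes a single binomial square, whereas the criteria of \cite{QCX26,LQ26} allow many. We leave open which of the forms covered by those criteria can be handled by splitting off their binomial squares one at a time.

\end{document}
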